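\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{The sharp cost of extending vector-valued functions\\ from a high probability set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combes's version of McDiarmid's inequality rests on an extension step: a real function that is Lipschitz on a set of probability $1-p$ agrees there with a function that has bounded differences everywhere. We determine the cost of this step for vector-valued functions of $n$ random signs, when agreement is only required with high probability. The differences may have to grow by a factor of order $n/\log(1/p)$, and this factor always suffices. The lower bound holds for $\log(1/p) \ge n^{5/6}$. It persists even if the new function is only required to approximate the old one on a set of vanishing probability. When the values must stay in a convex set, the identity map into $\ell_1^n$ is already an example, for $\log(1/p) \ge (n \log n)^{2/3}$.
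\end{abstract}

\section{Introduction}
Let $X$ be uniformly distributed on $\XX = \{-1,1\}^n$, $n \ge 2$, and let $d$ be the Hamming distance. We study functions with values in a normed space $B$ which are known to be regular only on a subset $\YY \subset \XX$. Throughout, $p = \PP[X \notin \YY]$.
\begin{definition}[Lipschitz on a subset]
A function $f:\YY \to B$ is $L$-Lipschitz if $\|f(x)-f(y)\| \le L\, d(x,y)$ for all $x,y \in \YY$. When $\YY = \XX$ we say that $f$ has $L$-bounded differences.
\end{definition}
McDiarmid's inequality~\cite{mcdiarmid} says that a real function with $L$-bounded differences deviates from its mean by $\epsilon$ or more, in a given direction, with probability at most $\exp(-2\epsilon^2/(nL^2))$. Combes showed that regularity on $\YY$ is nearly as good.
\begin{proposition}[\cite{combes}]\label{prop:combes}
If $f:\XX \to \RR$ is $1$-Lipschitz on $\YY \ne \emptyset$, then $f$ agrees on $\YY$ with a function $g$ that has $1$-bounded differences, and for all $\epsilon \ge 0$
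$$
\PP[f(X) - \EE[f(X) \mid X \in \YY] \ge \epsilon + pn] \le p + \exp(-2\epsilon^2/n).
$$
\end{proposition}
The function $g$ is McShane's extension~\cite{mcshane}.\footnote{The hypothesis is also phrased in~\cite{combes} using neighbouring points of $\YY$ only. That condition is weaker: for even $n$ and $\YY = \{\sum_i x_i \ne 0\}$, every multiple of $\sgn(\sum_i x_i)$ satisfies it. The extension needs the Lipschitz condition. Our lower bounds satisfy the Lipschitz condition, so they apply to both versions.} Its existence transfers any result about functions with bounded differences to $f$, up to an event of probability $p$. Since estimators and learning algorithms usually return vectors, one would like to have such a $g$ for vector-valued $f$ as well. Exact extension is known to fail in general, but the failure can be irrelevant from a probabilistic point of view.
\begin{example}\label{ex:triangle}
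Let $n \ge 3$ and $\YY = \XX \setminus \{(1,\dots,1)\}$. Let $v_1,v_2,v_3$ form an equilateral triangle of side $2$ centred at the origin of the Euclidean plane, and let $v_i = 0$ for $i > 3$. If $x$ has one or two negative entries, let $f(x)$ be the average of the corresponding $v_i$, and otherwise let $f(x)=0$. Then $f$ is $1$-Lipschitz on $\YY$. It has no $1$-Lipschitz extension, since no point is within distance $1$ of all three vertices. Yet $f$ is constant outside a set of probability $O(n2^{-n})$.
\end{example}
We should therefore be allowed to discard part of $\YY$ before extending. This leads to the following quantity.
\begin{definition}[cost of extension]
$\Lambda(n,\ell)$ is the infimum of the numbers $L$ with the following property. For every $\YY$ with $p \le e^{-\ell}$, every normed space $B$ and every $1$-Lipschitz $f:\YY \to B$, there is $g:\XX \to B$ with $L$-bounded differences such that $\PP[X \in \YY,\ g(X) = f(X)] \ge 1/2$.
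\end{definition}
We construct obstructions that survive discarding, and show that they are the worst possible. Our main result is that, for an absolute constant $c>0$,
\begin{equation}\label{eq:main}
c\,\frac{n}{\ell} \le \Lambda(n,\ell) \le 11\,\frac{n}{\ell} \qquad \text{whenever } n^{5/6} \le \ell \le cn .
\end{equation}
The upper bound is Proposition~\ref{prop:upper} and the lower bound is Proposition~\ref{prop:normed}.

\section{Related work}
Concentration of real functions whose differences are small with high probability was studied in~\cite{kutin,warnke} under an additional worst-case bound. The extension argument removes the need for that bound, and is used in~\cite{combes} and in~\cite{bnt}. For Gaussian measure, \cite{abt} gives dimension-free results on replacing a Sobolev function by a Lipschitz function that agrees with it on a large set.

Vector-valued extension is a classical subject. There is no loss between Hilbert spaces~\cite{kirszbraun}. From an $m$-point subset of a metric space, the loss is $O(\sqrt{\log m})$ for Hilbert targets~\cite{jl} and $O(\log m/\log\log m)$ for Banach targets~\cite{leenaor}, improving on~\cite{jls}. A lower bound of order $\sqrt{\log m}$ for Banach targets is proved in~\cite{naorrabani}, and lower bounds for approximate extension from nets appear in~\cite{naor}. These lower bounds constrain the new function at every point of the given set. As Example~\ref{ex:triangle} illustrates, such statements do not by themselves bound $\Lambda(n,\ell)$ from below. We know of no published lower bound that holds for a high probability set and allows most of that set to be discarded.

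Differential privacy also uses extensions from a set of typical inputs, as well as projections onto such a set~\cite{blocki,knrs}. The difficulty with vector-valued statistics is discussed in~\cite{rs}.

Several ingredients of our proofs are borrowed. The upper bound smooths at a scale proportional to the distance from a good set, as in the Whitney-type construction of~\cite{jls}. Lemma~\ref{lem:hidden} is a nonlinear counterpart of trace duality arguments for projection constants~\cite{tomczak}, and it uses the integration by parts of Stein's method~\cite{stein}. Lemma~\ref{lem:code} uses the fact that functions invariant under a suitable code have no low-degree Fourier coefficients, which was exploited in~\cite{khotnaor}.

\section{Extension into a convex set}
\subsection{Statement}
We first require $g$ to take values in any convex set that contains the values of $f$, as one would for an estimator of a constrained parameter. A loss of order $n/\ell$ is always achievable.
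\begin{proposition}\label{prop:upper}
Let $\ell>0$, $p \le e^{-\ell}$, and let $f:\YY \to B$ be $1$-Lipschitz. There is a function $g$ from $\XX$ to the convex hull of $f(\YY)$, with $(1+10n/\ell)$-bounded differences, such that
$$
\PP[X \in \YY,\ g(X) = f(X)] \ge 1 - 2e^{-\ell/4}.
$$
\end{proposition}
For the converse, equip $\RR^n$ with the norm $\|u\| = \frac12\|u\|_1$, so that the identity map from $\XX$ to $\RR^n$ is an isometry.
\begin{proposition}\label{prop:convex}
There is an absolute constant $c_0>0$ such that the following holds whenever $(n\log n)^{2/3} \le \ell \le c_0 n$. There is a closed symmetric convex set $K \subset \RR^n$ with $\PP[X \notin K] \le e^{-\ell}$, such that every $g:\XX \to K$ with $(c_0 n/\ell)$-bounded differences satisfies
$$
\PP\big[\,\|g(X) - X\| \le n/4\,\big] \le \exp(-\ell^2/n).
$$
\end{proposition}
We make three comments.
\begin{itemize}
\item[(i)] With $\YY = \XX \cap K$ and $f(x)=x$, the two propositions match up to a constant factor. At the lower end of the range the loss is of order $n^{1/3}/(\log n)^{2/3}$, while for real functions there is none.
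\item[(ii)] The transition is abrupt. With differences $11n/\ell$ one can reproduce $f$ exactly with probability close to one. With differences $c_0n/\ell$ one misses it by a quarter of the diameter of $\XX$ with probability close to one.
\item[(iii)] The obstruction concerns the existence of $g$. For a fixed vector $v$, the real function $\|f(x)-v\|$ is still covered by Proposition~\ref{prop:combes}.
\end{itemize}
To prove the lower bound we overwrite a fraction $\delta \asymp \ell/n$ of the entries of $X$ with a random pattern $M$. There are few possible patterns, so a typical point is nearly uncorrelated with all of them, and this condition defines $K$. Erasing the pattern would bring the overwritten point back to $K$. However, we arrange that a function with small differences treats the overwritten entries like all the others. It can then reach $K$ only by erasing most of its input.

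\subsection{Proof}
\paragraph{Upper bound.} Let $r = \lceil \ell/4 \rceil$ and let $\omega_1,\dots,\omega_n$ be independent and uniform on $[0,1]$. For $0 \le j \le r$, obtain $x^{[j]}$ from $x$ by flipping the entries $i$ with $\omega_i < j/(2r)$. Define
$$
\beta_j(x) = \PP[x^{[j]} \notin \YY], \qquad \YY' = \{x : \beta_j(x) \le e^{-\ell/2} \text{ for all } 0 \le j \le r\}.
$$
The condition for $j=0$ gives $\YY' \subset \YY$. Since $\EE[\beta_j(X)] = p$, Markov's inequality gives $\PP[X \notin \YY'] \le (r+1)e^{-\ell/2} \le 2e^{-\ell/4}$.

Let $j(x) = \min\{r, d(x,\YY')\}$. We claim that for all $x$
\begin{equation}\label{eq:beta}
\beta_{j(x)}(x) \le e^{r-\ell/2} \le e^{1-\ell/4} \le 4/\ell .
\end{equation}
This is clear if $j(x)=0$, and also if $j(x)=r$ because $x^{[r]}$ is uniform. Otherwise take $z \in \YY'$ at distance $j=j(x)$ from $x$. The likelihood ratio of $x^{[j]}$ with respect to $z^{[j]}$ is at most $(2r/j)^j \le e^{2r/e} \le e^r$, which proves~\eqref{eq:beta}.

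Fix $y_0 \in \YY$. Let $\Pi(x) = x^{[j(x)]}$ if this point lies in $\YY$, and $\Pi(x) = y_0$ otherwise. If $d(x,y)=1$ then $|j(x)-j(y)| \le 1$, so by~\eqref{eq:beta}
\begin{equation}\label{eq:projection}
\EE[d(\Pi(x),\Pi(y))] \le 1 + \frac{n}{2r} + 2n \cdot \frac{4}{\ell} \le 1 + \frac{10n}{\ell}.
\end{equation}
As $\Pi(x)=x$ on $\YY'$, the function $g(x) = \EE[f(\Pi(x))]$ proves Proposition~\ref{prop:upper}.

\paragraph{The hidden pattern.} Both lower bounds rely on the next lemma.
\begin{lemma}\label{lem:hidden}
Let $N \ge 2$, $\delta \in (0,1)$, $b \ge 3\log N$ and $\kappa = 5\log N/\sqrt b$. There is a random vector $M \in \{-1,0,1\}^N$ with the following properties.
\begin{itemize}
\item[(a)] $M$ and $-M$ have the same law, $\PP[M_j \ne 0] = \delta$ for all $j$, and the support $\MM$ of the law of $M$ has at most $e^b$ elements.
\item[(b)] Let $X$ be uniform on $\{-1,1\}^N$ and independent of $M$. Let $Z_j = M_j$ if $M_j \ne 0$ and $Z_j = X_j$ otherwise. If $G:\{-1,1\}^N \to \RR^N$ has $A$-bounded differences for the norm $\|\cdot\|_1$, then
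$$
\big|\EE\ip{M - \delta Z}{G(Z)}\big| \le \kappa A \delta N .
$$
\end{itemize}
\end{lemma}
\begin{proof}
Let $D = \lfloor b/(3\log N)\rfloor \ge b/(6 \log N)$. There are unit vectors $h_1,\dots,h_N$ in $\RR^D$ with
$$
|\ip{h_i}{h_j}| \le 2\sqrt{(\log N)/D} \le \kappa \qquad (i \ne j).
$$
Indeed, for independent normalized sign vectors, Hoeffding's inequality shows that each of the $\binom N2$ pairs fails with probability at most $2N^{-2}$.

Let $\xi$ be a standard Gaussian vector in $\RR^D$ and $\gamma_j = \ip{h_j}{\xi}$. Choose $\theta>0$ with $\PP[|\gamma_j|>\theta] = \delta$, and set
$$
\psi(t) = \sgn(t)\indic\{|t|>\theta\}, \qquad M_j = \psi(\gamma_j).
$$
The vector $M$ is constant on each open cell of an arrangement of $2N$ hyperplanes in $\RR^D$. There are at most $(2N+1)^D \le N^{3D} \le e^b$ such cells, and (a) follows.

For (b), extend $G$ to $[-1,1]^N$ so that it is affine in each variable. At a vertex, $\partial_i G$ is half of a difference along an edge, so $\|\partial_i G\|_1 \le A/2$ there. Write $m^{j \to \sigma}$ for the vector $m$ with entry $j$ replaced by $\sigma$. Given $\xi$, the entries of $Z$ are independent with means $M_j$. Hence
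\begin{equation}\label{eq:expand}
\EE\ip{M-\delta Z}{G(Z)} = \sum_{j=1}^N \sum_{\sigma = \pm1} \EE\big[u_\sigma(\gamma_j)\, G_j(M^{j\to\sigma})\big],
\end{equation}
where $u_\sigma = (\psi - \delta\sigma)(1+\sigma\psi)/2$. The function $u_{1}$ equals $0$ on $(-\infty,-\theta)$, $-\delta/2$ on $[-\theta,\theta]$ and $1-\delta$ on $(\theta,\infty)$. Its Gaussian mean is therefore zero. Also $u_{-1}(t) = -u_1(-t)$.

Let $\varphi$ be the standard Gaussian density and put
$$
v_\sigma(t) = \frac{1}{\varphi(t)}\int_t^\infty u_\sigma(s)\varphi(s)\,ds, \qquad \rho = \frac{\delta}{2\varphi(\theta)} .
$$
On $(-\infty,-\theta]$ we have $v_1=0$. On $[-\theta,\theta]$ the integral defining $v_1$ lies in $[0,\delta/2]$, so $0 \le v_1 \le \rho$. The same bound holds on $(\theta,\infty)$, because the Mills ratio $\varphi(t)^{-1}\int_t^\infty \varphi$ is decreasing and equals $\rho$ at $\theta$. Finally $v_{-1}(t) = v_1(-t)$.

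For $\tau>0$ let $\psi_\tau(t) = \sgn(t)\min\{1,(|t|-\theta)_+/\tau\}$. This function is Lipschitz, and it tends to $\psi$ pointwise as $\tau \to 0$. It is nonnegative on $[-\theta,\infty)$ and odd, so the bounds on $v_\sigma$ give
\begin{equation}\label{eq:stein}
0 \le v_\sigma \le \rho\,(1+\sigma\psi_\tau).
\end{equation}
Moreover $\psi_\tau' \ge 0$ and $\EE[\psi_\tau'(\gamma_i)] \le 2\varphi(\theta)$.

Let $U_i = \psi_\tau(\gamma_i)$. Condition on the component of $\xi$ orthogonal to $h_j$, and integrate by parts in $\gamma_j$ using $(v_\sigma\varphi)' = -u_\sigma\varphi$. This gives
\begin{equation}\label{eq:parts}
\EE\big[u_\sigma(\gamma_j) G_j(U^{j\to\sigma})\big]
= \sum_{i \ne j} \ip{h_i}{h_j}\, \EE\big[v_\sigma(\gamma_j)\,\psi_\tau'(\gamma_i)\, \partial_i G_j(U^{j\to\sigma})\big].
\end{equation}
There is no term $i=j$, since entry $j$ of $U^{j \to \sigma}$ is fixed.

Given $\xi$, let $V \in \{-1,1\}^N$ have independent entries with means $U_i$. Then $V_j=\sigma$ has conditional probability $(1+\sigma U_j)/2$, and $\partial_i G_j$ is affine in each variable. By Jensen's inequality, for each $i$,
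\begin{equation}\label{eq:jensen}
\sum_{j \ne i}\sum_{\sigma=\pm1} (1+\sigma U_j)\,\big|\partial_i G_j(U^{j\to\sigma})\big|
\le 2\,\EE\big[\|\partial_i G(V)\|_1 \,\big|\, \xi\big] \le A .
\end{equation}
By~\eqref{eq:stein} and~\eqref{eq:jensen}, the sum of~\eqref{eq:parts} over $j$ and $\sigma$ has absolute value at most
$$
\kappa\rho A \sum_{i=1}^N \EE[\psi_\tau'(\gamma_i)] \le 2\kappa\rho A N\varphi(\theta) = \kappa A\delta N .
$$
As $\tau \to 0$, this sum tends to~\eqref{eq:expand} by dominated convergence.
\end{proof}

To measure correlation with the possible patterns, define
$$
w(m) = 1 + \frac{\|m\|_1}{\delta N}, \qquad \|x\|_* = \max_{m \in \MM} \frac{\ip{x}{m}}{w(m)} .
$$
Since $\MM=-\MM$, this is a seminorm on $\RR^N$. Note that $\EE[w(M)] = 2$.
\begin{lemma}\label{lem:typical}
Suppose that $b = \eta^2\delta N$ with $\eta>0$. If $X^1,\dots,X^k$ are independent and uniform on $\{-1,1\}^N$, then
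$$
\PP\Big[\sum_{a=1}^k \|X^a\|_* > k\eta\delta N\Big] \le e^{-kb}.
$$
\end{lemma}
\begin{proof}
We have $w(m)^2 \ge 4\|m\|_1/(\delta N)$, so $\|m/w(m)\|_2^2 \le \delta N/4$. Fix $m^1,\dots,m^k \in \MM$. By Hoeffding's inequality, $\sum_a \ip{X^a}{m^a}/w(m^a)$ exceeds $k\eta\delta N$ with probability at most $e^{-2k\eta^2\delta N} = e^{-2kb}$. There are at most $e^{kb}$ choices of $m^1,\dots,m^k$.
\end{proof}

\paragraph{Lower bound.} Take $c_0 = 1/5000$, $\eta = 1/16$ and $L = c_0n/\ell \ge 1$. Apply the two lemmas with $N=n$, $k=1$, $b=\ell$ and $\delta = 256\,\ell/n$. The assumed range of $\ell$ ensures that $\delta<1$ and $b \ge 3\log n$. The set
$$
K = \{u \in \RR^n : \|u\|_* \le \eta\delta n\}
$$
satisfies $\PP[X \notin K] \le e^{-\ell}$.

Let $g:\XX \to K$ have $L$-bounded differences. By the definition of $K$,
$$
\EE\ip{M}{g(Z)} \le \eta\delta n\,\EE[w(M)] = 2\eta\delta n .
$$
Lemma~\ref{lem:hidden} with $A=2L$ then gives $\EE\ip{Z}{g(Z)} \le 2(\eta+\kappa L)n$. The function $\Delta(x) = \|x-g(x)\|$ has $(L+1)$-bounded differences, and $\Delta(x) \ge \frac12(n-\ip{x}{g(x)})$. Since $\EE[d(X,Z)] = \delta n/2$ and $L+1 \le 2L$,
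$$
\EE[\Delta(X)] \ge \EE[\Delta(Z)] - L\delta n \ge n\Big(\frac12 - \eta - \kappa L - L\delta\Big).
$$
Now $\kappa L = 5c_0\, n\log n/\ell^{3/2} \le 5c_0$ and $L\delta = 256c_0$, so $\EE[\Delta(X)] \ge 3n/8$. By McDiarmid's inequality,
$$
\PP[\Delta(X) \le n/4] \le \exp\Big(-\frac{n}{128L^2}\Big) \le \exp(-\ell^2/n),
$$
which proves Proposition~\ref{prop:convex}.

\section{Examples}
We give two consequences of Proposition~\ref{prop:convex}. In this section $\ell$ and $K$ are as in that proposition, and $\YY = \XX \cap K$.

\subsection{Constrained least squares}
Consider the estimator
$$
\hat\theta(x) = \arg\min_{u \in K} \sum_{i=1}^n (u_i-x_i)^2 ,
$$
which minimizes a strongly convex risk over a convex set. On $\YY$ it is the identity, so it is $1$-Lipschitz for $\frac12\|\cdot\|_1$ outside an event of probability at most $e^{-\ell}$. One might hope to make it stable on all inputs by adding a regularizer, or by treating unusual samples separately. Proposition~\ref{prop:convex} covers every such modification. Any $K$-valued estimator that agrees with $\hat\theta$ with probability $1/2$ changes by more than $c_0n/\ell$ between some pair of neighbouring samples.

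\subsection{Randomized projections}
Instead of modifying the function, one can modify its input, by applying a random map $\Pi:\XX \to \YY$ that leaves most inputs unchanged. Define its sensitivity as the largest Wasserstein distance $W_1$ between the laws of $\Pi(x)$ and $\Pi(y)$, over pairs with $d(x,y)=1$. By~\eqref{eq:projection}, sensitivity $1+10n/\ell$ is achievable for every set of probability at least $1-e^{-\ell}$.

For our set $\YY$ this order cannot be improved. If $\Pi$ has sensitivity $L$, then $g(x) = \EE[\Pi(x)]$ lies in $K$ and has $L$-bounded differences. Moreover $\|g(x)-x\| \le \EE[d(\Pi(x),x)]$. So if $L \le c_0n/\ell$, then $\Pi$ flips more than $n/4$ entries in expectation, on all but a fraction $\exp(-\ell^2/n)$ of the inputs.

\section{Extension into a normed space}
\subsection{Statement}
Proposition~\ref{prop:convex} depends on the constraint $g(x) \in K$, since the identity trivially extends as a map into $\RR^n$. We now remove the constraint and show that the loss remains of the same order.
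\begin{proposition}\label{prop:normed}
There is an absolute constant $c>0$ such that the following holds whenever $n^{5/6} \le \ell \le cn$. There are a set $\YY \subset \XX$ with $p \le e^{-\ell}$, a finite-dimensional normed space $B$ and a $1$-Lipschitz function $f:\YY \to B$, such that every $g:\XX \to B$ with $(cn/\ell)$-bounded differences satisfies
$$
\PP\big[X \in \YY,\ \|g(X)-f(X)\| \le cn\big] \le \exp(-\ell^2/n).
$$
\end{proposition}
Combining this with Proposition~\ref{prop:upper}, and using that $\Lambda(n,\ell)$ is nonincreasing in $\ell$, we obtain the result announced in the introduction.
\begin{corollary}
The bounds~\eqref{eq:main} hold. In addition, $\Lambda(n,\ell) \ge cn^{1/6}$ for all large $n$ and all $0<\ell \le n^{5/6}$.
\end{corollary}
The proof also has a consequence for real functions. McShane's extension is a nonlinear operation, and no linear operation can replace it, even after most of $\YY$ is discarded. Write $\Lip(\Psi)$ for the Lipschitz constant of a real function $\Psi$ on $\YY$.
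\begin{corollary}\label{cor:linear}
Let $\ell$ and $\YY$ be as in Proposition~\ref{prop:normed}, and let $\cA \subset \YY$ have probability greater than $\exp(-\ell^2/n)$. Let $T:\RR^\YY \to \RR^\XX$ be linear. Suppose that, for every $\Psi$, the function $T\Psi$ equals $\Psi$ on $\cA$ and has $L\Lip(\Psi)$-bounded differences. Then $L > cn/\ell$.
\end{corollary}
The idea is to hide independent patterns in $k \asymp \log(n/\ell)$ blocks of entries, and to multiply the correlations with these patterns. A product of many correlations is very small on $\YY$, and so is its Lipschitz constant. This takes over the role of the constraint $g(x) \in K$.

\subsection{Proof}
We need a Lipschitz test function built only from long products. For $q:\{-1,1\}^k \to \RR$ write $q(t) = \sum_{S} \hat q(S)\prod_{a \in S}t_a$, the sum being over $S \subset \{1,\dots,k\}$. The same formula extends $q$ to $[-1,1]^k$.
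\begin{lemma}\label{lem:code}
For $k \ge 40$ there is $q:\{-1,1\}^k \to \RR$ with $1$-bounded differences such that $q(1,\dots,1) \ge k/20$, $\hat q(S)=0$ whenever $|S| \le k/10$, and $\sum_S|\hat q(S)| \le 2^k$.
\end{lemma}
\begin{proof}
A Hamming ball of radius $k/10$ has at most $2^{0.47k}$ points. Choose $\lceil k/2\rceil$ independent uniform vectors in $\mathbb F_2^k$. Since $2^{\lceil k/2\rceil}2^{-0.53k}<1$, with positive probability all their nontrivial linear combinations have weight greater than $k/10$. Fix such a choice. Let $\cC$ be the orthogonal complement of their span, viewed as a subgroup of $\{-1,1\}^k$.

We have $|\cC| \le 2^{k/2}$, so at most a fraction $2^{-0.03k} \le 1/2$ of the points are within distance $k/10$ of $\cC$. The mean $\bar d$ of $d(\cdot,\cC)$ is thus at least $k/20$. Let $q = \bar d - d(\cdot,\cC)$. This function has mean zero and is invariant under $\cC$. Its Fourier coefficients are therefore supported on the nonzero vectors of the span. Finally $\sum_S|\hat q(S)| \le 2^{k/2}\max|q| \le k2^{k/2} \le 2^k$.
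\end{proof}

\paragraph{Construction.} Fix $\eta = e^{-220}/4$. The constant $c$ will be small in terms of $\eta$; we do not optimize either. Set
$$
R = \frac n\ell, \quad L = cR, \quad k = \Big\lceil \frac{\log R}{10}\Big\rceil, \quad N = \Big\lfloor \frac nk \Big\rfloor, \quad b = \frac{\ell}{k}, \quad \delta = \frac{\ell}{\eta^2kN}.
$$
We have $1/c \le R \le n^{1/6}$, so $L \ge 1$. For small $c$ it follows that $40 \le k \le \log n$, $N \ge 2$, $n \le 2kN$, $\delta<1$ and $b \ge 3\log N$. Apply Lemmas~\ref{lem:hidden} and~\ref{lem:typical} with these parameters.

Split the first $kN$ entries of $y \in \XX$ into blocks $y^1,\dots,y^k$ of length $N$, and define
$$
\YY = \Big\{y \in \XX : \sum_{a=1}^k \|y^a\|_* \le k\eta\delta N\Big\}.
$$
By Lemma~\ref{lem:typical}, $p \le e^{-\ell}$. Let $B$ be the space of signed measures on $\YY$ of total mass zero, with the Kantorovich--Rubinstein norm
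$$
\|\nu\| = \max\Big\{\int \Psi\,d\nu : \Lip(\Psi) \le 1\Big\}.
$$
Fix $y_0 \in \YY$ and let $f(y) = e_y - e_{y_0}$, where $e_y$ is the unit mass at $y$. Then $f$ is $1$-Lipschitz.

Suppose for a contradiction that $g:\XX \to B$ has $L$-bounded differences and that $\cA = \{x \in \YY : \|g(x)-f(x)\| \le cn\}$ has probability greater than $\exp(-\ell^2/n)$. For $\Psi:\YY \to \RR$, let $T\Psi(x)$ be the integral of $\Psi$ against $g(x)+e_{y_0}$. The operator $T$ is linear, and
\begin{align}
|T\Psi(x)-T\Psi(x')| &\le L\Lip(\Psi)\,d(x,x') && (x,x' \in \XX), \label{eq:T1}\\
|T\Psi(x)-\Psi(x)| &\le cn\Lip(\Psi) && (x \in \cA). \label{eq:T2}
\end{align}
We use nothing else about $T$, so the argument also proves Corollary~\ref{cor:linear}. Functions on $\XX$ are restricted to $\YY$ before $T$ is applied.

Let $M^1,\dots,M^k$ be independent copies of $M$, independent of $X$. Obtain $Z$ from $X$ by overwriting block $a$ with the nonzero entries of $M^a$, for each $a$. With $q$ from Lemma~\ref{lem:code}, define
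$$
\Phi_z(y) = q\Big(\frac{\ip{z^1}{y^1}}{N},\dots,\frac{\ip{z^k}{y^k}}{N}\Big), \qquad \lambda = \EE\big[(T\Phi_Z)(Z)\big].
$$
We will show that $\lambda \ge 1$ and that $\lambda<1$.

\paragraph{Lower bound on $\lambda$.} McDiarmid's inequality for $d(\cdot,\cA)$ gives
$$
\PP[X \in \cA] \le \exp\big(-2\,\EE[d(X,\cA)]^2/n\big),
$$
so $\EE[d(X,\cA)] \le \ell$. Hence $\EE[d(Z,\cA)] \le \ell + \delta kN/2 \le \ell/\eta^2$.

The partial derivatives of $q$ are bounded by $1/2$ on $[-1,1]^k$, so $\Phi_z$ has $(1/N)$-bounded differences. Also $\Phi_z(z) \ge k/20$. Let $x$ be a point of $\cA$ closest to $z$. Compare $T\Phi_z(z)$ successively with $T\Phi_z(x)$, $\Phi_z(x)$ and $\Phi_z(z)$. By~\eqref{eq:T1} and~\eqref{eq:T2},
$$
T\Phi_z(z) \ge \frac{k}{20} - \frac{cn+(L+1)\,d(z,\cA)}{N}.
$$
Since $(L+1)\ell \le 2cn$ and $n/N \le 2k$, for small $c$ we get
\begin{equation}\label{eq:lambda}
\lambda \ge k\Big(\frac1{20}-\frac{6c}{\eta^2}\Big) \ge \frac{k}{40} \ge 1 .
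\end{equation}

\paragraph{Lipschitz constants of products.} Consider the random functions of $y$
$$
\zeta_a(y) = \frac{\ip{Z^a}{y^a}}{N}, \qquad \mu_a(y) = \frac{\ip{M^a}{y^a}}{\delta N}.
$$
Write $\zeta_I = \prod_{a\in I}\zeta_a$ and $\mu_J = \prod_{a \in J}\mu_a$. Let $I$ and $J$ be disjoint sets of blocks, and let $\sigma^a \in \{-1,1\}^N$ be arbitrary for $a \in I$. We claim that
\begin{equation}\label{eq:product}
\Lip\Big(y \mapsto \mu_J(y)\prod_{a \in I}\frac{\ip{\sigma^a}{y^a}}{N}\Big) \le \Gamma_J := \frac{e^k(2\eta)^{|J|}}{\eta\delta N}\prod_{a \in J}w(M^a).
\end{equation}
To see this, take $y,\tilde y \in \YY$ and put $r_a = \max\{\|y^a\|_*,\|\tilde y^a\|_*\}/(\delta N)$. The definition of $\YY$ gives $\sum_a r_a \le 2\eta k$. Using $t \le e^t$, for every set $J'$ of blocks,
$$
\prod_{a\in J'} r_a \le (2\eta)^{|J'|}\exp\Big(\sum_a \frac{r_a}{2\eta}\Big) \le (2\eta)^{|J'|}e^k .
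$$
At both $y$ and $\tilde y$, the factors in~\eqref{eq:product} indexed by $I$ are at most $1$ in absolute value, and $|\mu_a| \le w(M^a)r_a$.

Now pass from $y$ to $\tilde y$ one factor at a time. Factor $a$ changes by at most $2d(y^a,\tilde y^a)/(\delta N)$. The other factors include at least $|J|-1$ of those indexed by $J$. Since $w \ge 1$ and $2\eta \le 1$, their product is at most $(2\eta)^{|J|-1}e^k\prod_{a' \in J}w(M^{a'})$ in absolute value. Summing over $a$ proves~\eqref{eq:product}. By independence of the $M^a$,
\begin{equation}\label{eq:gamma}
\EE[\Gamma_J] = \frac{e^k(4\eta)^{|J|}}{\eta\delta N}.
\end{equation}

\paragraph{Upper bound on $\lambda$.} By linearity of $T$,
$$
\lambda = \sum_{|S|>k/10}\hat q(S)\,\EE\big[(T\zeta_S)(Z)\big].
$$
Fix $S$ with $|S|>k/10$. We replace the factors $\zeta_a$ by $\mu_a$, one at a time.

At a given step, $S$ is partitioned into $I$, $\{s\}$ and $J$. Condition on all entries of $X$ and all patterns outside block $s$. This fixes $\zeta_I$, $\mu_J$, $\Gamma_J$ and the entries of $Z$ outside block $s$, and it does not change the law of $(M^s,Z^s)$. For $z$ equal to $Z$ outside block $s$, define
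$$
G_j(z^s) = (T\Psi_j)(z), \qquad \Psi_j(y) = \frac{y^s_j}{N}\,\zeta_I(y)\mu_J(y), \qquad 1 \le j \le N .
$$
For any sign vector $\sigma$, the function $\sum_j\sigma_j\Psi_j$ has the form~\eqref{eq:product}. By~\eqref{eq:T1}, $\ip{\sigma}{G}$ has $L\Gamma_J$-bounded differences. As $\sigma$ is arbitrary, $G$ has $L\Gamma_J$-bounded differences for $\|\cdot\|_1$. Furthermore
$$
T(\zeta_I\,\mu_s\,\mu_J)(Z) - T(\zeta_I\,\zeta_s\,\mu_J)(Z) = \frac1\delta\,\ip{M^s-\delta Z^s}{G(Z^s)}.
$$
By Lemma~\ref{lem:hidden} and~\eqref{eq:gamma}, this replacement changes the expectation by at most
$$
\kappa LN\,\EE[\Gamma_J] \le \frac{\kappa Le^k}{\eta\delta}.
$$

After at most $k$ replacements we reach $\EE[(T\mu_S)(Z)]$. For fixed $x$, the quantity $(T\mu_S)(x)$ is linear in each of the independent centred vectors $M^a$, $a \in S$. These are independent of $X$, so $\EE[(T\mu_S)(X)]=0$. Using~\eqref{eq:T1} with $d(X,Z) \le n$, then~\eqref{eq:product} and~\eqref{eq:gamma},
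$$
\big|\EE[(T\mu_S)(Z)]\big| \le Ln\,\EE[\Gamma_S] \le \frac{2kLe^k(4\eta)^{k/10}}{\eta\delta}.
$$
We now sum over $S$. Since $1/(\eta\delta) = \eta kN/\ell \le R$, $L=cR$ and $k2^k \le e^k$,
$$
|\lambda| \le 2^k\,\frac{kLe^k}{\eta\delta}\Big(\kappa+2(4\eta)^{k/10}\Big) \le c\,e^{2k}R^2\big(\kappa+2e^{-22k}\big).
$$
The choice of $k$ gives $R \le e^{10k}$, so $e^{2k}R^2e^{-22k} \le 1$. It also gives
$$
e^{2k}R^2 \le e^2R^{11/5} \le e^2n^{11/30}, \qquad \kappa = 5\log N\sqrt{k/\ell} \le 5(\log n)^{3/2}n^{-5/12}.
$$
Therefore
$$
|\lambda| \le c\,\big(5e^2(\log n)^{3/2}n^{-1/20}+2\big).
$$
The factor in brackets is bounded uniformly in $n$, so $|\lambda|<1$ when $c$ is small enough. This contradicts~\eqref{eq:lambda} and proves Proposition~\ref{prop:normed}.

\section{Conclusion}
The extension step of~\cite{combes} costs nothing for real functions. For vector-valued functions on the discrete cube it costs a factor of order $n/\log(1/p)$, even when most of the good set may be discarded. We have shown this for $n^{5/6} \le \log(1/p) \le cn$, and down to $\log(1/p) = (n\log n)^{2/3}$ under a convex constraint. For larger $p$ our examples still give a loss polynomial in $n$, but we have not determined its order. They also use non-Euclidean norms, and give no lower bound for Euclidean targets.

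\begin{thebibliography}{99}
\bibitem{abt} L. Ambrosio, E. Bru\`e and D. Trevisan. Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and $RCD(K,\infty)$ spaces. arXiv:1712.06315, 2017.
\bibitem{blocki} J. Blocki, A. Blum, A. Datta and O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. In \emph{ITCS}, 2013.
\bibitem{bnt} S. Bobkov, P. Nayar and P. Tetali. Concentration properties of restricted measures with applications to non-Lipschitz functions. arXiv:1506.06174, 2015.
\bibitem{stein} L. H. Y. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem{combes} R. Combes. An extension of McDiarmid's inequality. arXiv:1511.05240, 2015.
\bibitem{jl} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.
\bibitem{jls} W. B. Johnson, J. Lindenstrauss and G. Schechtman. Extensions of Lipschitz maps into Banach spaces. \emph{Israel J. Math.}, 54, 1986.
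\bibitem{knrs} S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova and A. Smith. Analyzing graphs with node differential privacy. In \emph{TCC}, 2013.
\bibitem{khotnaor} S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 334, 2006.
\bibitem{kirszbraun} M. D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22, 1934.
\bibitem{kutin} S. Kutin. Extensions to McDiarmid's inequality when differences are bounded with high probability. Technical report, University of Chicago, 2002.
\bibitem{leenaor} J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.}, 160, 2005.
\bibitem{mcdiarmid} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.
\bibitem{mcshane} E. J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.
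\bibitem{naor} A. Naor. Impossibility of almost extension. arXiv:2009.11373, 2020.
\bibitem{naorrabani} A. Naor and Y. Rabani. On Lipschitz extension from finite subsets. arXiv:1506.04398, 2015.
\bibitem{rs} S. Raskhodnikova and A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. In \emph{FOCS}, 2016.
\bibitem{tomczak} N. Tomczak-Jaegermann. \emph{Banach--Mazur Distances and Finite-Dimensional Operator Ideals}. Longman, 1989.
\bibitem{warnke} L. Warnke. On the method of typical bounded differences. arXiv:1212.5796, 2012.
\end{thebibliography}
\end{document}
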